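\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal High-Probability Generalization from Privacy,\\ with an Application to Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Fu, Wang, and Tao analyzed adversarial training through a high-probability generalization bound for $(\varepsilon,\delta)$-differentially private algorithms. This paper determines the optimal form of that bound. For a loss in $[0,1]$, sample size $N$, and confidence $1-\gamma$, the worst-case generalization error, averaged over the randomness of the algorithm, is of order
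\[
\min\left\{1,\ \varepsilon+\frac{\varepsilon\log(1/\gamma)}{\log(1+\varepsilon/\delta)}+\sqrt{\frac{\log(1/\gamma)}{N}}\right\}.
\]
This improves on the sharp bound for uniformly stable algorithms. It also covers failure probabilities below $\delta$, where the transfer theorems of adaptive data analysis give nothing. The formula is a special case of matching upper and lower bounds for an arbitrary family of simultaneous $(\varepsilon,\delta)$ guarantees, expressed through one quantity, the {\it effective privacy loss}. For adversarial training, the lower bound shows that the privacy guarantee of He et al.\ cannot avoid a factor $\sqrt{\log(1/\gamma)}$ in front of the robustified intensity. We remove this factor by a direct analysis of the Laplacian gradient noise.
\end{abstract}

\textbf{Keywords:} differential privacy, generalization, algorithmic stability, adversarial training.

\section{Introduction}

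Adversarial training \cite{madry} protects a model $h_\theta$ from perturbed inputs by minimizing a worst-case empirical loss,
\[
\min_\theta\frac1N\sum_{i=1}^N\max_{\|x'-x_i\|\le\rho}\ell(h_\theta(x'),y_i).
\]
He et al.\ \cite{he} studied its generalization in two stages. They first showed that, under a Laplacian model of the gradient noise, training is differentially private, with parameters that grow with a measure of robustness called the robustified intensity. They then converted privacy into generalization. The proof of their high-probability theorem (\cite{he}, Theorem 6.1) applies to every $(\varepsilon,\delta)$-differentially private algorithm $\A$. For a loss in $[0,1]$, it shows that with probability at least $1-\gamma$ over the sample $S$,
\begin{equation}\label{eq:source}
\E_\A\big[\mathcal R(\A(S))-\hat{\mathcal R}_S(\A(S))\big]\le c\left((1-e^{-\varepsilon}+e^{-\varepsilon}\delta)\log N\log\frac N\gamma+\sqrt{\frac{\log(1/\gamma)}N}\right),
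\end{equation}
where $\mathcal R$ and $\hat{\mathcal R}_S$ are the expected and empirical risks.

Recent progress on uniform stability lowers the first term to $(\varepsilon+\delta)\log(1/\gamma)$ \cite{nn1,nn2}. Transfer theorems lower it to $\varepsilon$, but only for $\gamma$ of order $\delta/\varepsilon$ or larger \cite{bassily}. We find the correct order in all regimes:
\begin{quote}
{\it The first term of eq.~\eqref{eq:source} can be replaced by $\varepsilon+\varepsilon\log(1/\gamma)/\log(1+\varepsilon/\delta)$, and the resulting bound is optimal up to a universal constant.}
\end{quote}

An algorithm usually satisfies many $(\varepsilon,\delta)$ guarantees at once, and adversarial training is an example. So {\it what does a whole family of guarantees imply?} We encode the family in a concave function $\beta$ and derive from it a number $\alpha_\beta(\gamma)$, the effective privacy loss. Our main results, Theorems \ref{thm:upper} and \ref{thm:lower}, show that the worst-case error is of order $\min\{1,\alpha_\beta(\gamma)+\sqrt{\log(1/\gamma)/N}\}$ for every $\beta$. The proofs are elementary and use no theorem on uniform stability.

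We then return to adversarial training. Let $\mu$ be the Euclidean norm of its vector of per-iteration privacy parameters. Our lower bound shows that the privacy guarantee of \cite{he} is compatible with an error of order $\mu\sqrt{\log(1/\gamma)}$. Using the log-concavity of the noise, we prove that the error of adversarial training itself is at most $\mu/2+\sqrt{\log(1/\gamma)/(2N)}$.

Section \ref{sec:background} discusses earlier work, and Section \ref{sec:notations} fixes the notation. Section \ref{sec:measure} introduces the effective privacy loss. The main theorems appear in Section \ref{sec:main}, and adversarial training is treated in Section \ref{sec:at}. All proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} closes with open questions.

\section{Background}\label{sec:background}

\textbf{Algorithmic stability.} Bousquet and Elisseeff \cite{be} derived exponential generalization bounds from uniform stability. Feldman and Vondr\'ak \cite{fv18,fv19} and Bousquet et al.\ \cite{bkz} sharpened them, and eq.~\eqref{eq:source} rests on \cite{fv19}. Nguyen-Cung and Nguyen \cite{nn1,nn2} removed the last factor $\log N$. Their bound is optimal among uniformly stable algorithms \cite{dewa,nn2}. However, the passage from privacy to stability keeps only the sum $\varepsilon+\delta$, so it cannot benefit from $\delta\ll\varepsilon$.

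\textbf{Privacy-generalization relationship.} Dwork et al.\ \cite{dwork15} showed that a single run of a private algorithm generalizes with high probability. Bassily et al.\ \cite{bassily} obtained error $\mathcal O(\varepsilon)$ with failure probability $\mathcal O(\delta/\varepsilon)$ for sufficiently large samples. See \cite{jung,hwt} for refinements and \cite{lampert} for recent bounds through max-information. No nontrivial single-run bound can have failure probability below $\delta$, because an algorithm may memorize its sample with probability $\delta$. We show that the averaged error in eq.~\eqref{eq:source} has no such floor, and we determine its tail.

\textbf{Noisy gradient methods.} On-average bounds of order $1/N$ are known for noisy gradient descent \cite{mou,llq}, and we do not revisit them. High-probability bounds that exploit Gaussian noise appear in \cite{luo,lampert}. Section \ref{sec:at} concerns the Laplacian noise of \cite{he}, with an arbitrary norm and any number of passes over the data.

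\section{Notations}\label{sec:notations}

The sample $S=(z_1,\ldots,z_N)$ consists of independent draws from a distribution $\mathcal D$ on $\mathcal Z$. The loss $\ell(h,z)$ takes values in $[0,M]$, and all maps are assumed measurable. We write
\[
\mathcal R(h)=\E_{Z\sim\mathcal D}\,\ell(h,Z),\qquad \hat{\mathcal R}_S(h)=\frac1N\sum_{i=1}^N\ell(h,z_i),\qquad \gen(h,S)=\mathcal R(h)-\hat{\mathcal R}_S(h).
\]
The symbol $\E_\A$ denotes expectation over the randomness of the algorithm with $S$ fixed. The output law on input $S$ is $Q_S$, and $Q_S[w]$ is the expectation of a function $w$ under this law.

Two samples are neighbors if they differ in at most one position. An algorithm is $(\varepsilon,\delta)$-differentially private if $Q_S(E)\le e^\varepsilon Q_{S'}(E)+\delta$ for all neighbors $S,S'$ and all events $E$. Throughout the paper,
\[
k=\log(1/\gamma).
\]

\section{Measurement of privacy}\label{sec:measure}

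This section defines the quantity that governs the generalization of private algorithms and evaluates it in three cases.

\subsection{Effective privacy loss}

\begin{definition}[Privacy modulus]
A modulus is a continuous, concave, nondecreasing function $\beta:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. An algorithm is $\beta$-private if, for all neighbors $S,S'$ and all events $E$,
\[
Q_S(E)\le Q_{S'}(E)+\beta\big(Q_{S'}(E)\big).
\]
\end{definition}

A modulus specified only on $[0,1]$ is extended by the constant $\beta(1)$. Satisfying $(\varepsilon_j,\delta_j)$-differential privacy for all $j$ in some index set is the same as being $\beta$-private for
\[
\beta(p)=\inf_j\big\{(e^{\varepsilon_j}-1)p+\delta_j\big\},
\]
and this function is a modulus unless it vanishes identically. The definition is therefore a reparametrization of the $f$-differential privacy of Dong et al.\ \cite{drs}.

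\begin{definition}[Effective privacy loss]
The effective privacy loss of a modulus $\beta$ at failure probability $\gamma$ is
\[
\alpha_\beta(\gamma)=\inf_{0<p<1}\frac{\log(1/\gamma)+\log(1/p)}{D_\beta(p)},\qquad\text{where}\quad D_\beta(p)=\int_p^1\frac{ds}{\beta(s)}.
\]
\end{definition}

\begin{remark}
Replacing one example changes $D_\beta(Q_S(E))$ by at most one. Hence at least $D_\beta(p)$ replacements are needed to turn an event of probability $p$ into a sure event.
\end{remark}

\subsection{How large is the effective privacy loss?}

\begin{lemma}[Three moduli]\label{lem:examples}
Let $k\ge1$ and $\bar\varepsilon,\delta,\mu>0$.
\begin{enumerate}
\item[(a)] If $\beta(p)=\bar\varepsilon p+\delta$ and $\Lambda=\log(1+\bar\varepsilon/\delta)$, then $\bar\varepsilon(1+k/\Lambda)\le\alpha_\beta(\gamma)\le\bar\varepsilon(1+4k/\Lambda)$.
\item[(b)] If $\beta(p)=\mu p\sqrt{\log(e/p)}$ on $(0,1]$, then $\alpha_\beta(\gamma)=\mu(1+\sqrt k)$.
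\item[(c)] If $\beta(p)=\mu p^{1-1/r}$ with $r>1$, then $\mu(1+k/r)\le\alpha_\beta(\gamma)\le2\mu(1+k/r)$.
\end{enumerate}
\end{lemma}

Case (a), with $\bar\varepsilon=e^\varepsilon-1$, is $(\varepsilon,\delta)$-differential privacy. Case (b) has the shape produced by composing many private steps. By H\"older's inequality, case (c) applies whenever $\|dQ_S/dQ_{S'}-1\|_{L^r(Q_{S'})}\le\mu$ for all neighbors, which is a R\'enyi-type condition at a single order.

\section{Privacy-generalization relationship}\label{sec:main}

This section shows that the effective privacy loss determines the worst-case generalization error.

\begin{theorem}[High-probability generalization bound]\label{thm:upper}
Let $\A$ be $\beta$-private and let $0<\gamma\le e^{-1}$. For every distribution $\mathcal D$, with probability at least $1-\gamma$ over $S$,
\[
\E_\A\big|\gen(\A(S),S)\big|\le M\left(108\,\alpha_\beta(\gamma)+45\sqrt{\frac{\log(1/\gamma)}N}\right).
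\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every modulus $\beta$, every $N\ge1$, and every $0<\gamma\le e^{-6}$, there are a distribution on a finite set, a loss with values in $\{0,M\}$, and a $\beta$-private algorithm $\A$ such that, with probability greater than $\gamma$ over $S$,
\[
\E_\A\,\gen(\A(S),S)\ge cM\min\left\{1,\ \alpha_\beta(\gamma)+\sqrt{\frac{\log(1/\gamma)}N}\right\}.
\]
\end{theorem}

For a single pair $(\varepsilon,\delta)$, the two theorems give the optimal form of eq.~\eqref{eq:source}.

\begin{corollary}[Optimal bound for $(\varepsilon,\delta)$-differential privacy]\label{cor:dp}
There is a universal constant $C$ such that, for $\varepsilon,\delta\in(0,1]$ and $0<\gamma\le e^{-1}$, every $(\varepsilon,\delta)$-differentially private algorithm satisfies, with probability at least $1-\gamma$,
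\[
\E_\A\big|\gen(\A(S),S)\big|\le CM\min\left\{1,\ \varepsilon+\frac{\varepsilon\log(1/\gamma)}{\log(1+\varepsilon/\delta)}+\sqrt{\frac{\log(1/\gamma)}N}\right\}.
\]
For every $\varepsilon,\delta\in(0,1]$, $N\ge1$, and $\gamma\le e^{-6}$, this bound is optimal up to a universal constant, even if the absolute value is dropped.
\end{corollary}

\begin{remark}
The middle term tends to $0$ as $\delta\to0$ and to $\delta\log(1/\gamma)$ as $\varepsilon\to0$. The corollary thus connects the known bounds for pure privacy and for stability. Also, by Lemma \ref{lem:examples}(c), one finite moment of the likelihood ratio already gives an exponential tail.
\end{remark}

\subsection{Proof skeleton}

The upper bound has two steps. The first makes the algorithm announce, privately, a valid lower bound on its own error. The modified algorithm uses $\mathcal D$ and serves only the analysis.

\begin{definition}[Certified algorithm]
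An algorithm is certified if it outputs a function $f:\mathcal Z\to[0,1]$ and a number $a$ from a fixed finite set such that, on every input $S$ and in every run,
\[
a\le\E_{Z\sim\mathcal D}f(Z)-\frac1N\sum_{i=1}^Nf(z_i).
\]
\end{definition}

\begin{lemma}[Certification]\label{lem:cert}
Let $\phi$ be a $1$-Lipschitz modulus with $\phi(0)>0$, and let $\A$ be $\phi$-private. There is a certified $3\phi$-private algorithm whose output law $Q_S$ satisfies, for every $S$,
\[
\frac1M\E_\A\big|\gen(\A(S),S)\big|\le Q_S[a]+\frac{4D_\phi(0)+2}N.
\]
\end{lemma}

The proof adds bounded noise adapted to $\phi$, in the spirit of the canonical noise of Awan and Vadhan \cite{av}. The second step is the core of the paper.

\begin{lemma}[Tail of the mean certificate]\label{lem:core}
Let $\alpha>0$, and let $\phi$ be an $\alpha$-Lipschitz modulus with $\phi(0)>0$. Every certified $\phi$-private algorithm satisfies
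\[
\Prob\big(Q_S[a]\ge9\alpha\big)\le\frac{\phi(0)}\alpha\exp\left(-\frac{\alpha D_\phi(0)}4\right).
\]
\end{lemma}

As in \cite{bassily,fv18}, we put extra weight on bad samples and then resample one example. In those works the weight has the same sensitivity in all runs, and the error bound pays for that sensitivity. The new ingredient is a weight whose sensitivity scales with the error of the run. A run with certificate $a$ is weighted according to the contribution of those runs whose certificates are {\it at most $a$}. The sensitivity of this contribution is proportional to $a$, so the run can absorb it. All scales of $a$ are then handled together, with no logarithmic loss.

For the lower bound, we take many independent binary features and favor the empirically best one when it leads by a wide margin. The algorithm combines the exponential mechanism \cite{mt} with margin-based release \cite{dl,st}, using release probabilities defined by a recursion like that of \cite{dvgm}. An isolated extreme feature also drives Dewasurendra's lower bound for uniform stability \cite{dewa}.

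\subsection{Comparison with existing bounds}

Table \ref{tab:compare} lists the bounds for an $(\varepsilon,\delta)$-differentially private algorithm.

\begin{table}[h]
\centering
\caption{Bounds on the averaged error for $M=1$, omitting constants and the sampling error.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Source & Privacy term & Failure probability\\
\midrule
He et al.\ \cite{he} & $(\varepsilon+\delta)(k+\log N)\log N$ & arbitrarily small\\
Bousquet et al.\ \cite{bkz} & $(\varepsilon+\delta)k\log N$ & arbitrarily small\\
Nguyen-Cung and Nguyen \cite{nn1,nn2} & $(\varepsilon+\delta)k$ & arbitrarily small\\
Bassily et al.\ \cite{bassily} & $\varepsilon$ & $\gamma\gtrsim\delta/\varepsilon$\\
Corollary \ref{cor:dp} & $\varepsilon+\varepsilon k/\log(1+\varepsilon/\delta)$ & arbitrarily small\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Dependency on $\delta$.} Since $\varepsilon/\log(1+\varepsilon/\delta)\le\varepsilon+\delta$, our bound is never worse than the stability bounds, up to a constant. When $\delta\le\varepsilon$, its privacy term is smaller than the best of them by a factor of order $\min\{k,\log(1+\varepsilon/\delta)\}$.

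\textbf{Dependency on $\gamma$.} When $\delta\le\varepsilon$, the privacy term remains $\mathcal O(\varepsilon)$ if $\gamma$ is any fixed power of $\delta/\varepsilon$. The gain can be polynomial in $N$. For $\varepsilon=N^{-1/4}$, $\delta=e^{-\sqrt N}$, and $\gamma=\delta^2$, our bound is $\mathcal O(N^{-1/4})$, while every other row of the table is vacuous or inapplicable.

\section{Generalization-robustness relationship}\label{sec:at}

This section treats adversarial training in the model of \cite{he}. Let $g_t(z)$ be the gradient of the adversarial loss of the example $z$ at the $t$-th iterate $\theta_t$.

\begin{assumption}[Laplacian gradient noise; cf.\ \cite{he}]\label{as:lap}
For $t=1,\ldots,T$, the stochastic gradient is $Y_t=\frac1N\sum_{i}g_t(z_i)+\zeta_t$. The vectors $\zeta_t$ are independent of each other and of $S$, with density $\varrho(y)\propto e^{-\|y\|/b}$ for some norm $\|\cdot\|$. The iterate $\theta_1$ is fixed, and $\theta_{t+1}$ is a function of $Y_1,\ldots,Y_t$. There are constants $L^A_t>0$ such that $\|g_t(z)\|\le L_t^A$ for all $z$ and all trajectories.
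\end{assumption}

The assumption holds exactly when such noise is injected into the full gradient. For mini-batch noise it is a model. The robustified intensity of iteration $t$ is $I_t=L^A_t/L_t^{\mathrm{ERM}}$, where $L_t^{\mathrm{ERM}}$ is the corresponding gradient bound for standard training. We treat these bounds as deterministic, as the composition step in \cite{he} does. Let $I_{1:T}$ and $L^{\mathrm{ERM}}_{1:T}$ be the fourth-power means over $t$. By the Cauchy--Schwarz inequality,
\[
\mu:=\Big(\sum_{t=1}^T\varepsilon_t^2\Big)^{1/2}\le\frac{2\sqrt T\,L^{\mathrm{ERM}}_{1:T}I_{1:T}}{Nb},\qquad\text{where}\quad\varepsilon_t=\frac{2L_t^A}{Nb}.
\]

\subsection{How much follows from privacy alone?}

Theorem 5.1 of \cite{he} gives, for each $\delta$, an $(\varepsilon,\delta)$ guarantee in which $\varepsilon$ equals $\mu\sqrt{2\log(1/\delta)}$ plus a nonnegative term. Even all of these guarantees together leave a factor $\sqrt{\log(1/\gamma)}$ in front of $\mu$.

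\begin{corollary}[Limit of the privacy guarantee]\label{cor:limit}
Let $0<\mu\le1$, $N\ge1$, and $0<\gamma\le e^{-6}$. There are a learning problem and an algorithm that is $(\mu\sqrt{2\log(1/\delta)},\delta)$-differentially private for all $\delta\in(0,1)$ simultaneously, such that
\[
\Prob\Big(\E_\A\,\gen(\A(S),S)\ge\tfrac c2M\min\big\{1,\mu\sqrt{\log(1/\gamma)}\big\}\Big)>\gamma.
\]
\end{corollary}

\subsection{How much follows from the noise?}

The noise is log-concave and the gradients are averages over the sample. These two properties give more than the privacy guarantee records.

\begin{theorem}[Generalization of adversarial training]\label{thm:at}
Under Assumption \ref{as:lap}, let $\A(S)$ be any function of $Y_1,\ldots,Y_T$, evaluated by any loss in $[0,M]$, clean or adversarial. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\E_\A\,\gen(\A(S),S)\le M\left(\frac\mu2+\sqrt{\frac{\log(1/\gamma)}{2N}}\right)\le M\left(\frac{\sqrt T\,L^{\mathrm{ERM}}_{1:T}I_{1:T}}{Nb}+\sqrt{\frac{\log(1/\gamma)}{2N}}\right).
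\]
\end{theorem}

\begin{remark}
The second term is Hoeffding's bound for a fixed hypothesis. The first term has no logarithmic factor, whereas eq.~\eqref{eq:source} with $\delta$ of order $1/N$ multiplies $\mu$ by $(\log N)^{3/2}\log(N/\gamma)$. For $\mu=N^{-1/4}$ and $\gamma=e^{-\sqrt N}$, Theorem \ref{thm:at} gives $\mathcal O(MN^{-1/4})$, while Corollary \ref{cor:limit} gives an error of order $M$ under the same privacy guarantee.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with three elementary facts.

First, for a modulus $\beta$, the ratio $\beta(p)/p$ is nonincreasing. Thus $\beta(Kp)\le K\beta(p)$ for $K\ge1$, and $\beta$ is $(\beta(p)/p)$-Lipschitz on $[p,\infty)$.

Second, if an algorithm is $\beta$-private and $0\le w\le t$, then for all neighbors $S,S'$,
\begin{equation}\label{eq:functional}
Q_S[w]\le Q_{S'}[w]+t\,\beta\big(Q_{S'}[w]/t\big).
\end{equation}
To see this, apply the definition to the events $\{w>s\}$, integrate over $s\in[0,t]$, and use Jensen's inequality.

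Third, let $\phi:[0,1]\to(0,\infty)$ be nondecreasing and $1$-Lipschitz. Its {\it staircase} is the sequence $\tau_0=0$, $\tau_{j+1}=\tau_j+\phi(\tau_j)$, stopped at the first index $n$ with $\tau_n\ge1$. For $j\le n-2$ we have $\phi(\tau_{j+1})\le2\phi(\tau_j)$, so $\int_{\tau_j}^{\tau_{j+1}}ds/\phi(s)\ge1/2$. Summing over $j$ gives
\begin{equation}\label{eq:stair}
n\le2D_\phi(0)+1,\qquad D_\phi(0)=\int_0^1\frac{ds}{\phi(s)}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:examples}}

Write $x=\log(1/p)$.

(a) We have
\[
D_\beta(p)=\frac1{\bar\varepsilon}\log\frac{\bar\varepsilon+\delta}{\bar\varepsilon p+\delta}\le\frac{\min\{\Lambda,x\}}{\bar\varepsilon},
\]
which gives the lower bound. For $p=1/(1+e^{\Lambda/2})$, we have $D_\beta(p)=\Lambda/(2\bar\varepsilon)$ and $x\le\Lambda/2+\log2\le\Lambda/2+k$. This gives the upper bound.

(b) Put $v=\sqrt{1+x}-1$. Then $D_\beta(p)=2v/\mu$ and $x=v^2+2v$. The ratio to be minimized is $\frac\mu2(k/v+v+2)$, and its minimum is attained at $v=\sqrt k$.

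(c) Here $D_\beta(p)=\frac r\mu(1-e^{-x/r})\le\min\{r,x\}/\mu$, which gives the lower bound. The choice $x=r$ gives the upper bound. \qed

\subsection{Proof of Lemma \ref{lem:cert}}

\textbf{The noise.} Let $\tau_0,\ldots,\tau_n$ be the staircase of $\phi$, and put $K=2\tau_n\ge1$. Define a random integer $\xi\in\{1-n,\ldots,n\}$ by
\[
\Prob(\xi=n-j)=\Prob(\xi=1-n+j)=\frac{\phi(\tau_j)}K=\frac{\tau_{j+1}-\tau_j}K,\qquad0\le j\le n-1.
\]
We claim that for every set $E$ of integers, with $p=\Prob(\xi\in E)$,
\begin{equation}\label{eq:noise}
\Prob(\xi\pm1\in E)\le p+\phi(p).
\end{equation}
By symmetry it suffices to treat $\xi+1$. The difference $\Prob(\xi=x-1)-\Prob(\xi=x)$ can be positive in only two cases. At $x=n+1$ it equals $\phi(0)/K$. At $x=n-j$ with $0\le j\le n-2$, it equals $(\phi(\tau_{j+1})-\phi(\tau_j))/K$.

The intervals $[\tau_j,\tau_{j+1}]$ with $n-j\in E$ have disjoint interiors and total length at most $Kp$. Since $\phi$ is concave and nondecreasing, its increments over them add up to at most $\phi(Kp)-\phi(0)$. Hence $\Prob(\xi+1\in E)-p\le\phi(Kp)/K\le\phi(p)$, as claimed.

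\textbf{The algorithm.} Draw $h=\A(S)$ and an independent $\xi$. Put $g=\gen(h,S)/M$ and
\[
y=\frac{\lfloor Ng\rfloor+\xi}N,\qquad\text{so that}\quad|y-g|\le\frac nN.
\]
Output $f=\ell(h,\cdot)/M$ if $y\ge0$, and $f=1-\ell(h,\cdot)/M$ otherwise. Output also $a=|y|-n/N$, which lies in a fixed finite set.

The population mean of $f$ minus its sample mean is $g$ if $y\ge0$ and $-g$ otherwise. In both cases it is at least $a$, so the algorithm is certified. Moreover $|g|\le a+2n/N$. Together with eq.~\eqref{eq:stair}, this gives the inequality in the lemma.

\textbf{Privacy.} The output is a function of $(h,y)$. Fix an event for this pair, and let $v_S(h)\in[0,1]$ be its probability over $\xi$ when $h$ is given and $y$ is computed from $S$. For fixed $h$, the integer $\lfloor Ng\rfloor$ changes by at most one between neighbors. So eq.~\eqref{eq:noise} gives $v_S\le v_{S'}+\phi(v_{S'})$. Let
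\[
p_1=\E_\A v_{S'}(\A(S')),\qquad p_2=\E_\A v_S(\A(S')),\qquad p_3=\E_\A v_S(\A(S)).
\]
Jensen's inequality gives $p_2\le p_1+\phi(p_1)$, and eq.~\eqref{eq:functional} gives $p_3\le p_2+\phi(p_2)$. Since $\phi$ is nondecreasing and $1$-Lipschitz, $\phi(p_2)\le2\phi(p_1)$. Therefore $p_3\le p_1+3\phi(p_1)$. \qed

\subsection{Proof of Lemma \ref{lem:core}}

Certificates satisfy $a\le1$. Define
\begin{gather*}
u_t(S)=Q_S\big[a\,\mathbf 1\{4\alpha<a\le t\}\big],\qquad u(S)=Q_S\big[a\,\mathbf 1\{a>4\alpha\}\big],\\
W(v)=\exp\left(\frac14\int_0^v\frac{ds}{\phi(s/\alpha)}\right),\qquad w_S(t)=W\big(u_t(S)\big)\,\mathbf 1\{t>4\alpha\}.
\end{gather*}
We will bound the expectation of
\[
X(S)=Q_S\big[a\,w_S(a)\big].
\]
Note that $0\le X(S)\le W(1)<\infty$.

\textbf{Step 1: lower bounds on $X$.} Let $t_1<\cdots<t_m$ be the possible certificates above $t_0=4\alpha$. Then $u_{t_j}(S)-u_{t_{j-1}}(S)=t_j\,Q_S(a=t_j)$. Since $W$ is increasing,
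\begin{equation}\label{eq:riemann}
X(S)=\sum_{j=1}^mW\big(u_{t_j}(S)\big)\big(u_{t_j}(S)-u_{t_{j-1}}(S)\big)\ge\int_0^{u(S)}W(v)\,dv.
\end{equation}
We also have $W(0)=1$ and $\phi(0)W'\le W/4$. Integrating the latter and using eq.~\eqref{eq:riemann},
\begin{equation}\label{eq:top}
\phi(0)\,W\big(u(S)\big)\le\phi(0)+\frac{X(S)}4.
\end{equation}

\textbf{Step 2: sensitivity of the weight.} Let $S,S'$ be neighbors and let $t>4\alpha$. The integrand in the definition of $u_t$ lies in $[0,t]$. By eq.~\eqref{eq:functional} and the monotonicity of $\phi$,
\[
u_t(S)-u_t(S')\le t\,\phi\big(u_t(S')/t\big)\le t\,\phi\big(u_t(S')/\alpha\big).
\]
The function $\log W$ is concave, with derivative $1/(4\phi(v/\alpha))$ at $v$. Hence $\log W(u_t(S))-\log W(u_t(S'))\le t/4$, and
\begin{equation}\label{eq:weight}
w_S(t)-w_{S'}(t)\le(1-e^{-t/4})\,w_S(t)\le\frac t4\,w_S(t).
\end{equation}
For $t\le4\alpha$, all terms in eq.~\eqref{eq:weight} vanish.

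\textbf{Step 3: comparison of neighbors.} Fix also $z\in\mathcal Z$. Since $0\le f\le1$, eq.~\eqref{eq:weight} gives
\[
Q_S\big[w_S(a)f(z)\big]-Q_S\big[w_{S'}(a)f(z)\big]\le\frac{X(S)}4.
\]
The function $w_{S'}(a)f(z)$ of the output lies in $[0,W(u(S'))]$. Apply eq.~\eqref{eq:functional} to it, and use $\phi(p)\le\phi(0)+\alpha p$:
\begin{align*}
Q_S\big[w_{S'}(a)f(z)\big]-Q_{S'}\big[w_{S'}(a)f(z)\big]
&\le\phi(0)\,W\big(u(S')\big)+\alpha\,Q_{S'}\big[w_{S'}(a)\big]\\
&\le\phi(0)+\frac{X(S')}4+\frac{X(S')}4.
\end{align*}
The last line uses eq.~\eqref{eq:top} and the fact that $a>4\alpha$ wherever the weight is nonzero. Adding the two estimates,
\begin{equation}\label{eq:neighbors}
Q_S\big[w_S(a)f(z)\big]-Q_{S'}\big[w_{S'}(a)f(z)\big]\le\phi(0)+\frac{X(S)}4+\frac{X(S')}2.
\end{equation}

\textbf{Step 4: resampling.} Let $z'\sim\mathcal D$ be independent of $S$, and let $S^i$ be $S$ with $z_i$ replaced by $z'$. The pairs $(S,z_i)$ and $(S^i,z')$ have the same law. Since the algorithm is certified and the weight is nonnegative,
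\begin{align*}
\E X(S)&\le\frac1N\sum_{i=1}^N\E\Big(Q_S\big[w_S(a)f(z')\big]-Q_S\big[w_S(a)f(z_i)\big]\Big)\\
&=\frac1N\sum_{i=1}^N\E\Big(Q_S\big[w_S(a)f(z')\big]-Q_{S^i}\big[w_{S^i}(a)f(z')\big]\Big)
\le\phi(0)+\frac34\,\E X(S),
\end{align*}
where the last step is eq.~\eqref{eq:neighbors}. Thus $\E X(S)\le4\phi(0)$.

Finally, $Q_S[a]\le4\alpha+u(S)$. If $Q_S[a]\ge9\alpha$, then $u(S)\ge5\alpha$, and eq.~\eqref{eq:riemann} gives
\[
X(S)\ge4\alpha W(\alpha)=4\alpha\exp\big(\alpha D_\phi(0)/4\big).
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\alpha=4\alpha_\beta(\gamma)+\sqrt{k/N}$. We may assume $\alpha\le1$, since otherwise the claimed bound exceeds $M$.

We first construct an $\alpha$-Lipschitz modulus $\phi\ge\beta$ with $\phi(0)>0$ and $D_\phi(0)=4k/\alpha$. Because $\alpha/4>\alpha_\beta(\gamma)$, there is $p_1\in(0,1)$ with $\alpha D_\beta(p_1)>4k+4\log(1/p_1)$. In particular,
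\[
\int_{p_1}^1\left(\frac\alpha{\beta(s)}-\frac1s\right)ds>4k.
\]
So there is a smallest $p_0\in[p_1,1]$ with $\beta(p_0)\le\alpha p_0$. The integrand is negative on $[p_1,p_0)$, and hence $\alpha D_\beta(p_0)>4k$.

For $d\ge0$, the function $\phi(p)=\beta(p_0+p)+d$ is a modulus with $\phi\ge\beta$ and $\phi(0)>0$. It is $\alpha$-Lipschitz because $\beta(p_0)/p_0\le\alpha$. The value $D_\phi(0)$ is continuous in $d$, is at least $D_\beta(p_0)$ at $d=0$, and tends to zero as $d\to\infty$. We choose $d$ so that $D_\phi(0)=4k/\alpha$. Then $\phi(0)\le1/D_\phi(0)\le\alpha$.

The algorithm $\A$ is $\phi$-private, so Lemma \ref{lem:cert} supplies a certified $3\phi$-private algorithm. Apply Lemma \ref{lem:core} to it, with $3\phi$ and $3\alpha$ in place of $\phi$ and $\alpha$. Since $D_{3\phi}(0)=D_\phi(0)/3$,
\[
\Prob\big(Q_S[a]\ge27\alpha\big)\le e^{-\alpha D_\phi(0)/4}=\gamma.
\]
Outside this event, using $\alpha\ge\sqrt{k/N}$ and $k\ge1$,
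\[
\frac1M\E_\A\big|\gen(\A(S),S)\big|\le27\alpha+\frac{16k}{\alpha N}+\frac2N\le108\,\alpha_\beta(\gamma)+45\sqrt{\frac kN}.
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $B\sim\mathrm{Bin}(N,1/2)$. We use the standard estimate
\begin{equation}\label{eq:binomial}
\Prob\big(B\ge N/2+\sqrt{Nr}/6\big)>e^{-3r},\qquad r=1,\ldots,N.
\end{equation}
To verify it, split $N$ independent signs into $r$ blocks, each of size at least $N/(2r)$. By the Paley--Zygmund inequality and symmetry, a block of size $v$ has sum at least $\sqrt v/2$ with probability at least $3/32>e^{-3}$. If every block does so, the total is at least $\sqrt{Nr/8}\ge\sqrt{Nr}/3$.

A constant algorithm is $\beta$-private. Let its loss be $M$ times a fair bit. Then eq.~\eqref{eq:binomial} with $r=\min\{N,\lfloor k/3\rfloor\}$ gives an error of at least $\frac M{15}\min\{1,\sqrt{k/N}\}$ with probability greater than $\gamma$. It therefore suffices to produce an error of order $M\alpha$ when
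\begin{equation}\label{eq:regime}
\alpha:=\tfrac12\min\{1,\alpha_\beta(\gamma)\}\ge10^7\sqrt{k/N}.
\end{equation}

\textbf{Step 1: release probabilities.} If $\beta(p)<\alpha p$ on all of $(0,1]$, then $D_\beta(p)\ge\log(1/p)/\alpha$. Letting $p\to0$ gives $\alpha_\beta(\gamma)\le\alpha$, a contradiction. So there is a largest $p_0\in(0,1]$ with $\beta(p_0)\ge\alpha p_0$, and
\begin{equation}\label{eq:small}
\beta(p)\ge\alpha p\qquad\text{for }0\le p\le p_0.
\end{equation}
If $p_0<1$, then $\beta(s)\le\alpha s$ on $[p_0,1]$, and so
\[
2\alpha D_\beta(p_0)\le k+\log(1/p_0)\le k+\alpha D_\beta(p_0).
\]
Thus $\alpha D_\beta(p_0)\le k$, which also holds when $p_0=1$.

The function $\phi(p)=\frac16\beta(\max\{p,p_0\})$ is positive, nondecreasing, and $1$-Lipschitz on $[0,1]$, and $D_\phi(0)\le6(1+k)/\alpha$. By eq.~\eqref{eq:stair} and $k\ge6$, its staircase has length $n\le15k/\alpha$. Define
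\[
H(x)=\begin{cases}0,&x\le0,\\ \tau_{\lceil x/2\rceil},&0<x\le2n-2,\\ 1,&x>2n-2.\end{cases}
\]
This function is nondecreasing, and for all real $x$,
\begin{equation}\label{eq:H}
H(x+2)-H(x)\le\tfrac16\,\beta\big(\max\{H(x),p_0\}\big).
\end{equation}

\textbf{Step 2: the algorithm.} Let $\mathcal D$ be uniform on $\{0,1\}^m$, where $m\ge2$ is chosen in Step 4. Hypothesis $j\in\{1,\ldots,m\}$ has loss $M(1-z(j))$, and a further hypothesis $\bot$ has loss $0$. The scores $s_j=\sum_iz_i(j)$ are independent copies of $B$, and $\gen(j,S)=M(s_j/N-1/2)$. With $\lambda=\alpha/8$, put
\[
\pi_j=\frac{e^{\lambda s_j}}{\sum_le^{\lambda s_l}},\qquad x_j=s_j-\frac1\lambda\log\sum_{l\ne j}e^{\lambda s_l}=\frac1\lambda\log\frac{\pi_j}{1-\pi_j}.
\]
The algorithm outputs $j$ with probability
\[
Q_S(j)=\frac{p_0\pi_j+H(x_j)}4,
\]
and outputs $\bot$ otherwise. At most one margin $x_j$ is positive, so $Q_S(\bot)\ge1/2$.

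\textbf{Step 3: privacy.} Use primes for quantities computed from a neighbor $S'$. Then $\pi_j\le e^{2\lambda}\pi_j'$ and $|x_j-x_j'|\le2$. Let $E\subseteq\{1,\ldots,m\}$. By $e^{2\lambda}-1\le\alpha/2$ and eq.~\eqref{eq:small},
\[
\frac{p_0}4\big(\pi(E)-\pi'(E)\big)\le\frac\alpha2\cdot\frac{p_0\pi'(E)}4\le\frac12\,\beta\Big(\frac{p_0\pi'(E)}4\Big)\le\frac12\,\beta\big(Q_{S'}(E)\big).
\]
The difference $H(x_j)-H(x_j')$ can be positive only for the one index with $x_j>0$. Suppose this index lies in $E$. Then $x_j'>-2$, so $\pi_j'\ge1/3$ and $\max\{H(x_j'),p_0\}\le12\,Q_{S'}(E)$. By eq.~\eqref{eq:H},
\[
\frac{H(x_j)-H(x_j')}4\le\frac1{24}\,\beta\big(12\,Q_{S'}(E)\big)\le\frac12\,\beta\big(Q_{S'}(E)\big).
\]
Hence $Q_S(E)-Q_{S'}(E)\le\beta(Q_{S'}(E))$. For an event $E$ containing $\bot$, apply this to the complement with $S$ and $S'$ exchanged:
\[
Q_S(E)-Q_{S'}(E)\le\beta\big(Q_S(E^c)\big)\le\beta(1/2)\le\beta\big(Q_{S'}(E)\big).
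\]
So the algorithm is $\beta$-private.

\textbf{Step 4: the number of features.} Let $F(v)=\Prob(B\ge v)$, and put
\[
\Delta=\lfloor10^{-6}\alpha N\rfloor,\qquad t=\lceil N/2\rceil+\Delta,\qquad\kappa=\alpha/60.
\]
By eq.~\eqref{eq:regime}, we have $\Delta\ge\frac12\cdot10^{-6}\alpha N$, $\Delta\ge\sqrt N$, and $\Delta\ge2n$. Apply eq.~\eqref{eq:binomial} with $r=\lceil576\Delta^2/N\rceil\le577\Delta^2/N\le N$. Since $t+2\Delta\le N/2+4\Delta$, it gives
\[
F(t+2\Delta)\ge e^{-1731\Delta^2/N}\ge e^{-\kappa\Delta}.
\]
The binomial law is log-concave, so $F(v+1)/F(v)$ is nonincreasing over integers $v\le N$. The product of the $\Delta$ ratios starting at $v=t+\Delta$ is at least $e^{-\kappa\Delta}$. Consequently,
\begin{equation}\label{eq:hazard}
F(v+1)\ge e^{-\kappa}F(v)\qquad\text{for all integers }v\le t+\Delta.
\end{equation}
Choose $m=\lceil1/(4F(t))\rceil$. Hoeffding's inequality gives $F(t)\le e^{-2}$, so $2\le m\le1/F(t)\le e^{\kappa\Delta}$.

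\textbf{Step 5: the bad event.} By eq.~\eqref{eq:hazard} and $\kappa\le\lambda/2$,
\[
\E\min\{1,e^{\lambda(B-t)}\}=\int_0^\infty\lambda e^{-\lambda y}F(t-y)\,dy\le F(t)\int_0^\infty\lambda e^{-(\lambda-\kappa)y}dy\le2F(t).
\]
Since $2(m-1)F(t)\le1/2$, Markov's inequality shows that $\sum_{l\ne j}\min\{1,e^{\lambda(s_l-t)}\}<1$ with probability at least $1/2$. In that case no term is truncated. Define
\[
E_j=\Big\{s_j\ge t+2n,\quad\sum_{l\ne j}e^{\lambda s_l}<e^{\lambda t}\Big\}.
\]
These events are disjoint. By independence, eq.~\eqref{eq:hazard}, and $2\kappa n\le k/2$,
\[
\Prob\Big(\bigcup_jE_j\Big)\ge\frac m2F(t)\,e^{-2\kappa n}\ge\frac18e^{-k/2}>e^{-k}.
\]
On $E_j$ we have $x_j>2n$, so $H(x_j)=1$ and $H(x_l)=0$ for $l\ne j$. Also, because the entropy of $\pi$ is at most $\log m$,
\[
\sum_l\pi_ls_l\ge s_j-\frac{\log m}\lambda\ge t-\Delta\ge\frac N2.
\]
Therefore, on $E_j$,
\[
\frac1M\E_\A\,\gen(\A(S),S)=\frac{p_0}4\sum_l\pi_l\Big(\frac{s_l}N-\frac12\Big)+\frac14\Big(\frac{s_j}N-\frac12\Big)\ge\frac\Delta{4N}\ge10^{-7}\alpha.
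\]
This proves the theorem. \qed

\subsection{Proofs of Corollaries \ref{cor:dp} and \ref{cor:limit}}

For Corollary \ref{cor:dp}, apply Theorems \ref{thm:upper} and \ref{thm:lower} and Lemma \ref{lem:examples}(a) with $\bar\varepsilon=e^\varepsilon-1\in[\varepsilon,2\varepsilon]$. The function $x\mapsto x/\log(1+x/\delta)$ is increasing and at most doubles when $x$ doubles. So $\bar\varepsilon$ may be replaced by $\varepsilon$ at the cost of a factor of two. The error is always at most $M$, which accounts for the minimum.

For Corollary \ref{cor:limit}, apply Theorem \ref{thm:lower} and Lemma \ref{lem:examples}(b) to $\beta(p)=\frac\mu2p\sqrt{\log(e/p)}$. It remains to check that $\beta(p)\le\varepsilon p+\delta$ on $(0,1]$ for $\varepsilon=\mu\sqrt{2\log(1/\delta)}$. If $\delta\le\sqrt{p/e}$, then $2\log(1/\delta)\ge\log(e/p)$, so $\beta(p)\le\varepsilon p$. Otherwise, $p\log(e/p)\le1$ gives $\beta(p)\le\sqrt p/2\le\delta$. \qed

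\subsection{Proof of Theorem \ref{thm:at}}

Let $p(y\mid S)$ be the density of $(Y_1,\ldots,Y_T)$ given $S$. We show that for every $q>1$,
\begin{equation}\label{eq:sibson}
\int\big\|p(y\mid\cdot)\big\|_{L^q(\mathcal D^N)}\,dy\le e^{qN\mu^2/8}.
\end{equation}
Step 1 is a form of Csisz\'ar's projection argument \cite{csiszar}. Step 2 adapts the first-variation form of Pr\'ekopa's theorem \cite{cek}, a functional analogue of McMullen's inequality for the Wills functional \cite{mcmullen}. Pr\'ekopa's theorem \cite{prekopa} states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Step 4 uses H\"older's inequality as in \cite{egi}.

\textbf{Step 1: domination by a product.} Assume first that $\mathcal D$ has finite support. Let $\nu$ range over the distributions on this support, and write $\nu g=\sum_z\nu(z)g(z)$. Once $y$ is fixed, so are the functions $g_s$, and
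\[
F_t(\nu)=\sum_{s\le t}\log\varrho(y_s-\nu g_s)
\]
is concave and Lipschitz in $\nu$. With $\omega=N/q$, let
\[
G_t=\max_\nu\big\{F_t(\nu)-\omega\,\KL(\nu\|\mathcal D)\big\},
\]
and let $\nu_t$ be the maximizer. Thus $G_0=0$ and $\nu_0=\mathcal D$. Each $\nu_t$ has full support, because $x\log x$ has slope $-\infty$ at zero. Concavity and first-order optimality along the segment from $\nu_t$ to $\nu$ give
\[
F_t(\nu)-F_t(\nu_t)\le\omega\sum_z\big(\nu(z)-\nu_t(z)\big)\log\frac{\nu_t(z)}{\mathcal D(z)}.
\]
Equivalently,
\begin{equation}\label{eq:three}
F_t(\nu)\le G_t+\omega\sum_z\nu(z)\log\frac{\nu_t(z)}{\mathcal D(z)}.
\end{equation}
Taking $\nu$ to be the empirical distribution of $S$ gives $p(y\mid S)^q\le e^{qG_T}\prod_i\nu_T(z_i)/\mathcal D(z_i)$. The product has mean one, so $\|p(y\mid\cdot)\|_q\le e^{G_T}$.

\textbf{Step 2: one iteration.} Fix $y_1,\ldots,y_{t-1}$. For $s\in[0,1]$, define
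\[
\Psi(s)=\int\max_\nu\ \varrho(v-s\,\nu g_t)\,e^{-s\omega\KL(\nu\|\nu_{t-1})}\,dv.
\]
Eq.~\eqref{eq:three} at time $t-1$ says that $F_{t-1}(\nu)-\omega\KL(\nu\|\mathcal D)\le G_{t-1}-\omega\KL(\nu\|\nu_{t-1})$. Hence
\[
\int e^{G_t}\,dy_t\le e^{G_{t-1}}\,\Psi(1).
\]
The integrand of $\Psi$ is jointly log-concave in $(s,v)$. Indeed, at a combination of $(s_0,v_0)$ and $(s_1,v_1)$ with weights $1-\vartheta$ and $\vartheta$, mix the two maximizers with weights proportional to $(1-\vartheta)s_0$ and $\vartheta s_1$, and use the convexity of the norm and of $\KL$. By Pr\'ekopa's theorem, $\Psi$ is log-concave. Since $\Psi(0)=1$, we get $\log\Psi(1)\le s^{-1}\log\Psi(s)$ for $0<s\le1$.

Let $\sigma=-\nabla\log\varrho$, which exists almost everywhere. Log-concavity gives $\varrho(v-v')\le\varrho(v)e^{\langle\sigma(v),v'\rangle}$. So $\Psi(s)\le\E e^{sK}$, where $\zeta\sim\varrho$ and, by the Gibbs variational formula,
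\[
K=\max_\nu\big\{\langle\sigma(\zeta),\nu g_t\rangle-\omega\KL(\nu\|\nu_{t-1})\big\}=\omega\log\sum_z\nu_{t-1}(z)\,e^{\langle\sigma(\zeta),g_t(z)\rangle/\omega}.
\]
Each variable $\langle\sigma(\zeta),g_t(z)\rangle$ is symmetric and bounded by $L_t^A/b$ in absolute value, so $K$ is bounded. Let $s\to0$, and then apply Jensen's inequality and Hoeffding's lemma:
\[
\log\Psi(1)\le\E K\le\frac{(L_t^A/b)^2}{2\omega}=\frac{qN\varepsilon_t^2}8.
\]
Integrating $e^{G_T}$ over $y_T,\ldots,y_1$ in turn proves eq.~\eqref{eq:sibson} for finite support.

\textbf{Step 3: general distributions.} Let $\mathcal D_n$ be the empirical distribution of $n$ independent draws from $\mathcal D$. For fixed $y$, the function $p(y\mid\cdot)^q$ is bounded. By the law of large numbers for V-statistics, its $\mathcal D_n^N$-mean converges in probability to its $\mathcal D^N$-mean. Bounded convergence then gives
\[
\E\|p(y\mid\cdot)\|_{L^q(\mathcal D_n^N)}\to\|p(y\mid\cdot)\|_{L^q(\mathcal D^N)}.
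\]
Eq.~\eqref{eq:sibson} holds for every realization of $\mathcal D_n$. By Tonelli's theorem and Fatou's lemma, it holds for $\mathcal D$.

\textbf{Step 4: the tail.} Let $q'=q/(q-1)$, and let $h_y$ be the hypothesis determined by $y$. For fixed $y$ and $\lambda>0$, Hoeffding's lemma gives $\|e^{\lambda\gen(h_y,\cdot)/M}\|_{q'}\le e^{q'\lambda^2/(8N)}$. Put $\bar g=\E_\A\gen(\A(S),S)/M$. By Jensen's inequality, H\"older's inequality, and eq.~\eqref{eq:sibson},
\[
\E e^{\lambda\bar g}\le\int\E\big[p(y\mid S)\,e^{\lambda\gen(h_y,S)/M}\big]dy\le\exp\left(\frac{qN\mu^2}8+\frac{q'\lambda^2}{8N}\right).
\]
For $x>\mu/2$, choose $q=4x/\mu$ and $\lambda=4Nx/q'$. Markov's inequality gives
\[
\Prob(\bar g\ge x)\le\exp\big(-2Nx(x-\mu/2)\big).
\]
At $x=\mu/2+\sqrt{k/(2N)}$, the right-hand side is at most $\gamma$. \qed

\section{Conclusion}\label{sec:conclusion}

We have determined, up to universal constants, the high-probability generalization error implied by any family of differential privacy guarantees. It is the effective privacy loss plus the sampling error. For a single pair $(\varepsilon,\delta)$, this gives the optimal form of the theorem of He et al.\ and improves on both the stability bounds and the transfer theorems. For adversarial training with Laplacian noise, a direct argument goes beyond the privacy guarantee and makes the costs of robustness and confidence additive. Two questions remain: the sharp constants in Theorems \ref{thm:upper} and \ref{thm:lower}, and the extent to which Theorem \ref{thm:at} survives when the noise is not log-concave.

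\end{document}
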